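# Attainable correlations for unit vectors whose pairs are generated by Brownian motion

Claude

*Autonomous unpublished manuscript*

Kato (2009) obtained a distribution for a pair of unit vectors in $\mathbb R^d$ from the exit points of Brownian motion. We ask which correlation matrices are possible for several unit vectors if every pair has this distribution. For three vectors on the circle, we prove that a joint distribution exists if and only if the three mean angles are the sides of a spherical triangle. The resulting region is expressed by Legendre's chi function and is smaller than the normal one. The same criterion is necessary in every dimension, and it is sufficient in high dimensions for correlations bounded away from $\pm1$. For any number of vectors, we show that every positive definite correlation matrix is attained exactly once $d$ is large. In each fixed dimension, the infinitely divisible matrices are shown to be those whose entrywise negative logarithm is an $L^1$ metric.

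## 1. Introduction

Directions are often recorded in groups of more than two. Examples are wind directions at several stations and the successive dihedral angles of a protein. A common way to model such data is to choose a tractable distribution for each pair, and one must then know whether the chosen pairs come from a joint distribution. For normal pairs, this happens exactly when the correlations form a positive semidefinite matrix.

A tractable model for a pair of unit vectors is the distribution $BS_d(\rho Q)$ of Kato (2009). Its marginals are uniform, its conditionals are Brownian exit distributions and $\rho$ is its correlation coefficient. For $d=2$, it is known as the bivariate wrapped Cauchy copula. Joint distributions with such pairs arise from Markov chains (Kato (2010)), from a common latent angle (Jones, Pewsey and Kato (2015)) and from the trivariate wrapped Cauchy copula (Kato *et al.* (2024)). In all of these, the correlations have a product form. The easier problem in which only the marginals and correlations are prescribed has been studied for real variables by, among others, Devroye and Letac (2015). We know of no earlier study of the correlations that Kato's pairs permit.

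Our aim is to determine these correlations. The relevant quantity turns out to be the mean angle of a pair. Mean angles obviously satisfy the triangle inequalities. Our main results say that, for three vectors on the circle or in high dimensions, these four inequalities suffice to reconcile three entire bivariate distributions. The circular proof uses the mixability theorem of Wang and Wang (2016) and the martingale coupling of Beiglböck and Juillet (2016). The high-dimensional proofs use the geometry of Kato's pivotal statistic.

Section 2 formulates the problem and Section 3 gives the results for general $d$. Section 4 solves the trivariate circular case, extends the solution to graphs and compares it with existing models. Section 5 lists the cases left open. The longer proofs are in the appendices.

## 2. A compatibility problem for several unit vectors

### 2.1. Definition of attainable matrices

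Let $d\ge2$ and $-1<\rho<1$. Write $(U,V)\sim BS_d(\rho I)$ if $(U,V)$ has density
$$\frac{1-\rho^2}{(1-2\rho u'v+\rho^2)^{d/2}}$$
with respect to the uniform distribution on $S^{d-1}\times S^{d-1}$. Then $U$ is uniform and, given $U$, the vector $V$ is the exit point from the unit ball of Brownian motion started at $\rho U$. Negative values of $\rho$ correspond to Kato's $Q=-I$. For $\rho=\pm1$, we take $U$ uniform and $V=\pm U$.

Let $R=(\rho_{ij})$ be a symmetric $n\times n$ matrix with unit diagonal and entries in $[-1,1]$. We call $R$ *$d$-attainable* if there are $U_1,\dots,U_n$ with $(U_i,U_j)\sim BS_d(\rho_{ij}I)$ for all $i\ne j$. Replacing $U_i$ by $Q_iU_i$, where $Q_i\in O(d)$, covers the parameters $\rho_{ij}Q_iQ_j'$ as well. Since $E(U_i'U_j)=\rho_{ij}$, an attainable matrix is positive semidefinite.

### 2.2. Distribution of the angle

Let $\mu_{d,\rho}$ be the distribution of the angle $\Theta=\arccos(U'V)$ and let $m_d(\rho)$ be its mean. The function $m_d$ is continuous, and $\pi-\Theta$ has distribution $\mu_{d,-\rho}$. The variance of $\cos\Theta$ is $(1-\rho^2)/d$ (McCullagh (1989)), so $m_d\to\arccos$ uniformly on $[-1,1]$ as $d\to\infty$.

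For $|\rho|<1$ and $0<\theta<\pi$, put
$$D_\rho(\theta)=1-2\rho\cos\theta+\rho^2,\qquad \kappa_\rho(\theta)=\frac{|\cos\theta-\rho|}{\sin\theta},\qquad T_\rho(\theta)=\frac{\sin^2\theta}{D_\rho(\theta)}=\frac1{1+\kappa_\rho(\theta)^2}.$$
Here $T_\rho(\Theta)$ is the pivotal statistic of Kato (2009), Section 3.5. The density of $\Theta$ is
$$p_{d,\rho}(\theta)=c_d\,\frac{1-\rho^2}{D_\rho(\theta)}\,T_\rho(\theta)^{(d-2)/2},\qquad c_d^{-1}=\int_0^\pi\sin^{d-2}\theta\,d\theta. \tag{2.1}$$
If $\rho=\cos a$, the inequality $\sin\theta\le\sin\theta+\sin a$ gives
$$\kappa_\rho(\theta)\ge\tan(|\theta-a|/2). \tag{2.2}$$

An $O(d)$-invariant distribution of a pair is determined by that of its angle. To attain $R$, it is therefore enough to find random unit vectors in $\mathbb R^d$ whose angles have distributions $\mu_{d,\rho_{ij}}$. One then multiplies all the vectors by a single independent Haar orthogonal matrix.

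## 3. Properties of attainable matrices

### 3.1. A necessary condition

For $S\subset\{1,\dots,n\}$, the *cut* $\gamma^S$ is the matrix with $\gamma^S_{ij}=1$ if exactly one of $i,j$ lies in $S$, and $\gamma^S_{ij}=0$ otherwise. The next result is the usual random hyperplane argument (Goemans and Williamson (1995)).

**Theorem 1.** *If $R$ is $d$-attainable, then $(m_d(\rho_{ij})/\pi)$ is a convex combination of cuts. In particular, the numbers $m_{ij}=m_d(\rho_{ij})$ satisfy*
$$m_{ij}\le m_{ik}+m_{jk},\qquad m_{ij}+m_{ik}+m_{jk}\le2\pi \tag{3.1}$$
*for all distinct $i,j,k$.*

**Proof.** Take an independent uniform unit vector $N$ and let $S=\{i:N'U_i>0\}$. Given the $U_i$, the probability that $\gamma^S_{ij}=1$ is $\arccos(U_i'U_j)/\pi$. Now take expectations. Every matrix $\pi\gamma^S$ satisfies (3.1). $\square$

### 3.2. Multiplicative property and infinite divisibility

Kato proved a multiplicative property for circular pairs. The following version holds in every dimension.

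**Lemma 1.** *If $(\rho_{ij})$ is $d$-attainable, then so is $(\rho_{ij}\,r^{\gamma^S_{ij}})$, for every $S$ and $0<r\le1$.*

**Proof.** Brownian motion $B$ started at $ru$, where $\|u\|=1$, has the skew-product form $B_t=\|B_t\|\,\xi(\int_0^t\|B_s\|^{-2}ds)$. Here $\xi$ is spherical Brownian motion started at $u$ and independent of $\|B\|$. Let $\sigma$ be the value of the integral when $B$ leaves the unit ball. Its distribution does not depend on $u$. Let $\Gamma$ be an independent Brownian motion on $SO(d)$, scaled so that $\Gamma_tu$ is spherical Brownian motion for every $u$. Then $O=\Gamma_\sigma$ is a random rotation such that, for every $u$, the vector $Ou$ has the exit distribution from $ru$.

Take $O$ independent of the $U_i$ and replace $U_i$ by $OU_i$ for $i\in S$. Pairs not separated by $S$ keep their distribution. If $i\in S$ and $j\notin S$, then
$$E\{f(OU_i)\mid U_j\}=E\{f(rU_i)\mid U_j\}=f(r\rho_{ij}U_j)$$
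for every $f$ which is harmonic in the ball and continuous on its closure. This identifies the new pair as $BS_d(r\rho_{ij}I)$. $\square$

A matrix $(\ell_{ij})$ is an *$L^1$ metric* if it is a nonnegative combination of cuts. Equivalently, it is the distance matrix of $n$ points of $L^1$, not necessarily distinct (Deza and Laurent (1997)).

**Theorem 2.** *Fix $d\ge2$, and let $(\ell_{ij})$ be symmetric and nonnegative with zero diagonal. Then $(e^{-t\ell_{ij}})$ is $d$-attainable for every $t>0$ if and only if $(\ell_{ij})$ is an $L^1$ metric.*

**Proof.** If $(\ell_{ij})=\sum_Sw_S\gamma^S$, start from $U_1=\dots=U_n$ and apply Lemma 1 with $r=e^{-tw_S}$ for each $S$.

For the converse, (2.1) gives
$$m_d(\rho)=c_d(1-\rho^2)\int_0^\pi\frac{\theta\sin^{d-2}\theta}{\{(1-\rho)^2+4\rho\sin^2(\theta/2)\}^{d/2}}\,d\theta .$$
Let $\rho\to1$ with $M$ large and fixed. Outside $[M(1-\rho),1/M]$ the integral stays bounded. Inside, the integrand is $\theta^{-1}\{1+O(M^{-2})+o(1)\}$. Hence $m_d(e^{-t})\sim2c_d\,t\log(1/t)$ as $t\to0$, and
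$$m_d(e^{-t\ell_{ij}})/m_d(e^{-t})\to\ell_{ij}.$$
By Theorem 1, the matrices on the left lie in the cone generated by the cuts, which is closed. $\square$

The construction is a spherical form of Chentsov's construction of stable fields (Takenaka (1991)). For normal variables, the analogous condition is the weaker one that $\ell_{ij}^{1/2}$ be a Euclidean distance (Schoenberg (1938)).

As an example, let $\alpha>0$. A field of unit vectors indexed by a Euclidean space, with pairs $BS_d(e^{-\|x-y\|^\alpha}I)$, exists if and only if $\alpha\le1$, whereas normal fields allow $\alpha\le2$. Indeed, $\|x-y\|^\alpha$ is an $L^1$ metric for $\alpha\le1$, and compactness passes from finite sets to the whole space. For $\alpha>1$, apply Theorem 2 to the dilations of three equally spaced collinear points.

### 3.3. Reduction for three vectors

Three distributions are *mixable with sum $s$* if they are the marginals of a random vector whose coordinates add up to $s$. Mixtures of mixable triples with a common sum are again mixable.

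Call $(\rho_{12},\rho_{13},\rho_{23})$ *extremal* if it satisfies (3.1) with at least one equality. Reversing the sign of one vector replaces two of the $m_{ij}$ by $\pi-m_{ij}$. After such a reversal, we may assume that the equality is $m_{12}+m_{13}+m_{23}=2\pi$. The numbers $r_i=-\rho_{jk}$, where $\{i,j,k\}=\{1,2,3\}$, then satisfy
$$m_d(r_1)+m_d(r_2)+m_d(r_3)=\pi. \tag{3.2}$$

**Lemma 2.** (i) *An extremal triple is $d$-attainable if the corresponding $\mu_{d,r_1},\mu_{d,r_2},\mu_{d,r_3}$ are mixable with sum $\pi$.*

(ii) *Suppose (3.1) holds and $(\rho_{12},\rho_{13})\ne(0,0)$. Let $t\ge1$ be the largest number for which $(t\rho_{12},t\rho_{13},\rho_{23})$ lies in $[-1,1]^3$ and satisfies (3.1). This triple is extremal, and if it is $d$-attainable, so is the original one.*

**Proof.** (i) If $\Theta_1+\Theta_2+\Theta_3=\pi$, place three points on a great circle with consecutive arcs $\pi-\Theta_i$.

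(ii) If an entry is $\pm1$, its mean angle is $0$ or $\pi$, and (3.1) forces an equality. Otherwise an equality holds by continuity and the maximality of $t$. The last statement is Lemma 1 with $S=\{1\}$ and $r=1/t$. $\square$

The question is thus whether three Brownian angles whose means add up to $\pi$ can be the angles of a random plane triangle.

### 3.4. High-dimensional case

It is easy to match the pair distributions approximately when $d$ is large. The next two theorems match them exactly.

**Theorem 3.** *For every $n$ and $\varepsilon>0$ there is $d_0$ such that every $n\times n$ correlation matrix with smallest eigenvalue at least $\varepsilon$ is $d$-attainable for all $d\ge d_0$.*

Positive definiteness cannot be dropped. For a singular $3\times3$ matrix with all $|\rho_{ij}|<1$, the vectors would satisfy a fixed linear relation with nonzero coefficients. This would make $U_1'U_2$ constant, so such a matrix is never attainable. The following theorem locates the true boundary.

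**Theorem 4.** *For every $\varepsilon>0$ there is $d_0$ such that, for $d\ge d_0$, a triple with $\max|\rho_{ij}|\le1-\varepsilon$ is $d$-attainable if and only if it satisfies (3.1).*

Both proofs are given in Appendix B.

## 4. Trivariate circular case

### 4.1. The attainable region

For $d=2$, the density (2.1) is $\pi^{-1}(1+2\sum_{k\ge1}\rho^k\cos k\theta)$. Termwise integration gives
$$m_2(\rho)=\frac\pi2-\frac4\pi\chi(\rho),\qquad \chi(\rho)=\sum_{k=0}^\infty\frac{\rho^{2k+1}}{(2k+1)^2},$$
where $\chi$ is Legendre's chi function. In particular, $m_2$ is a decreasing bijection from $[-1,1]$ onto $[0,\pi]$.

**Theorem 5.** *A triple in $[-1,1]^3$ is $2$-attainable if and only if it satisfies (3.1), that is, if and only if*
$$s_1\chi(\rho_{23})+s_2\chi(\rho_{13})+s_3\chi(\rho_{12})\le\frac{\pi^2}8$$
*for all signs $s_1,s_2,s_3$ with $s_1s_2s_3=-1$.*

The proof is given in Appendix A. By rotating the variables, the theorem also settles Kato's complex pairs $BC_+(\psi_{ij})$ whenever $\psi_{12}\psi_{23}\psi_{31}$ is real.

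### 4.2. Pairs specified on a graph

Often only neighbouring pairs are modelled, as for stations around a ring. The next result is the counterpart of the positive semidefinite completion theorems of Barrett, Johnson and Tarazaga (1993) and Laurent (1997), and its proof follows their pattern.

**Theorem 6.** *Let a finite graph have no $K_4$ minor, and give each edge $e$ a value $\rho_e\in[-1,1]$. There are circular variables at the vertices with distribution $BS_2(\rho_eI)$ on every edge if and only if*
$$\sum_{e\in F}m_2(\rho_e)-\sum_{e\in Z\setminus F}m_2(\rho_e)\le(|F|-1)\pi$$
*for every cycle $Z$ and every subset $F\subset Z$ with an odd number of edges.*

**Proof.** On a graph with no $K_5$ minor, these inequalities hold exactly when $(m_2(\rho_e)/\pi)$ is the restriction to the edges of a convex combination of cuts (Barahona and Mahjoub (1986)). Necessity therefore follows as in Theorem 1.

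Conversely, such a combination of cuts defines, through $m_2^{-1}$, values $\rho_{ij}$ for all pairs, and these satisfy (3.1). A graph with no $K_4$ minor is a subgraph of one built from a single edge by repeatedly joining a new vertex to both ends of an existing edge. At each step, draw the new variable from its conditional distribution given those two ends, using the trivariate distribution supplied by Theorem 5. $\square$

The statement fails for $K_4$. Give all six pairs the mean angle $2\pi/3$, which satisfies even the condition of Theorem 1. In a joint distribution, the angles of every triple would add up to $2\pi$ almost surely. Any two consecutive arcs between the four points would then have total length at most $\pi$, and hence exactly $\pi$. But an antipodal pair has probability zero.

### 4.3. Comparison with existing distributions

The Markov and latent angle constructions give triples of the form $\rho_{ij}=r_ir_j$. The trivariate wrapped Cauchy copula does too. Its pair parameters, given in equation (16) of Kato *et al.* (2024), satisfy $\phi_{12}\phi_{13}\phi_{23}=1$. Since $\phi$ and $1/\phi$ define the same density, one correlation is the product of the other two. Table 1 shows how much more is possible. Its middle row solves $\chi(\rho)=-\pi^2/24$ and $\chi(\rho)=\pi^2/16$.

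**Table 1.** Extreme correlations for three variables

| Model | Smallest $\rho_{12}=\rho_{13}=\rho_{23}$ | Largest $\rho_{12}=\rho_{13}$ with $\rho_{23}=0$ |
|---|---|---|
| Product form | $0$ | $0$ |
| All distributions with $BS_2$ pairs | $-0.403$ | $0.590$ |
| Normal | $-0.500$ | $0.707$ |

## 5. Remaining cases

We expect (3.1) to be sufficient for three vectors in every dimension, but we have proved this only in the cases of Theorems 4 and 5. In particular, $d=3$ is open. We have also not treated orthogonal parameters $Q_{ij}$ which cannot be written as $\pm Q_iQ_j'$.

## Appendix A: Proof of Theorem 5

Here $d=2$ and we omit it from the notation. For finite measures, $\mu\le_{cx}\nu$ means that $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex $\varphi$. We use two published results.

**(W)** (Wang and Wang (2016), Theorem 3.2.) Distributions with nonincreasing densities on their supports $[0,b_i]$, and with means adding up to $s$, are mixable with sum $s$ if and only if $\max b_i\le s\le\sum b_i-\max b_i$.

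**(BJ)** (Beiglböck and Juillet (2016), Proposition 4.4, Lemma 4.6 and Theorem 4.18.) Let $\mu,\nu$ be finite measures on $\mathbb R$ with first moments.

(a) If $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all nonnegative convex $\varphi$, then there is a measure $\eta\le\nu$ with $\mu\le_{cx}\eta$.

(b) If $\mu\le_{cx}\nu$, there is a martingale coupling of $\mu$ and $\nu$, the left-curtain coupling, with the following property. For every $x$, it carries $\mu|_{(-\infty,x]}$ to the least measure in convex order among those $\eta\le\nu$ with $\mu|_{(-\infty,x]}\le_{cx}\eta$.

When all $r_i\ge0$, the required mixability follows directly from (W). The difficulty is the case in which one density is increasing, and we handle it through Khintchine's representation. For $0<\rho<1$, let $A_\rho$ have density
$$-xp_\rho'(x)=\frac{2\rho(1-\rho^2)\,x\sin x}{\pi D_\rho(x)^2},\qquad 0<x<\pi,$$
together with an atom of mass $\pi p_\rho(\pi)=(1-\rho)/(1+\rho)$ at $\pi$. If $W$ is an independent uniform variable on $(0,1)$, then $WA_\rho\sim\mu_\rho$. In particular, $E(A_\rho)=2m(\rho)$.

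**Lemma 3.** *Let $0<\rho<r<1$ and $\lambda=m(r)/m(\rho)$. Then:*

(i) *the distribution of $A_r$ has a nonincreasing density $g$ with respect to that of $A_\rho$;*

(ii) $\lambda A_\rho\le_{cx}A_r$.

**Proof.** (i) On $(0,\pi)$, the function $g$ is a constant multiple of $\{(b_\rho-\cos x)/(b_r-\cos x)\}^2$, where $b_\rho=(1+\rho^2)/(2\rho)$. This is decreasing because $b_\rho>b_r>1$. At the atom,
$$\frac{g(\pi-)}{g(\pi)}=\frac{r/(1+r)^2}{\rho/(1+\rho)^2}\ge1.$$

(ii) We show that $A_\rho/m(\rho)$, which has mean $2$, increases with $\rho$ in convex order. Write $\rho=\tanh(t/2)$. The distribution function of $\mu_\rho$ is $F(x)=(2/\pi)\arctan\{e^t\tan(x/2)\}$. Hence $\partial_tF(x)=p(x)\sin x$ and $\partial_tm=-E(\sin\Theta)$. For $0<k<\pi$,
$$E(k-A_\rho)_+=\int_0^k\{F(x)-xp(x)\}\,dx=2\int_0^kF(x)\,dx-kF(k).$$
Fix $z>0$ and put $k=zm$. If $k\ge\pi$, then $E(z-A_\rho/m)_+=z-2$. If $k<\pi$, differentiation gives
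$$m\,\frac{d}{dt}E\Big(z-\frac{A_\rho}m\Big)_+=2\int_0^kv(x)\,dx-kv(k),\qquad v(x)=\Big\{\sin x-\frac{E(\sin\Theta)}m\,x\Big\}p(x).$$
The function $v$ integrates to zero on $[0,\pi]$ and changes sign once, from positive to negative. If $v(k)<0$, both $\int_0^kv$ and $-kv(k)$ are nonnegative. If $v(k)\ge0$, then on $(0,k]$ the function $v(x)/x$ is a product of nonnegative decreasing functions. Thus $v(x)\ge xv(k)/k$, and the derivative is again nonnegative. $\square$

**Lemma 4.** *In the setting of Lemma 3, there are $A\sim A_r$ and $C\sim A_\rho$ such that $A\le C$ and $E(A\mid C)=\lambda C$.*

**Proof.** We first claim that, for $0<c\le\pi$ and nonnegative convex $\varphi$,
$$E\{\varphi(\lambda C);C\le c\}\le E\{\varphi(A);A\le c\}. \tag{A.1}$$
On $[0,c]$, such a $\varphi$ is a uniform limit of nonnegative combinations of $1$, $(k-x)_+$ and $(x-k)_+$, with $0\le k\le c$. For $(k-x)_+$, the restriction $A\le c$ has no effect, and (A.1) follows from Lemma 3(ii).

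For the other two functions, the right side of (A.1) minus the left is
$$E\{\varphi(C)g(C)-\varphi(\lambda C);\,C\le c\}.$$
The integrand changes sign at most once, from positive to negative. For $\varphi=1$, this is Lemma 3(i). For $\varphi=(x-k)_+$, the integrand is nonnegative when $x\le k/\lambda$. Beyond that point it has the sign of $g(x)(x-k)/(\lambda x-k)-1$, which is nonincreasing. By Lemma 3(ii), the expectation is nonnegative at $c=\pi$, and so it is nonnegative for every $c$. This proves (A.1).

Now couple $\lambda C$ and $A$ by the left-curtain coupling, so that $E(A\mid C)=\lambda C$. By (A.1) and (BJ)(a), the measure $P(\lambda C\in\cdot\,;C\le c)$ is dominated in convex order by some $\eta\le P(A\in\cdot\,;A\le c)$. By (BJ)(b), $P(A\in\cdot\,;C\le c)\le_{cx}\eta$, so this measure is carried by $[0,c]$. Letting $c$ run through the rationals gives $A\le C$ almost surely. $\square$

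**Proof of Theorem 5.** Necessity is Theorem 1. If $\rho_{12}=\rho_{13}=0$, take $U_1$ independent of $(U_2,U_3)$. Otherwise, by Lemma 2, it is enough to show that (3.2) makes $\mu_{r_1},\mu_{r_2},\mu_{r_3}$ mixable with sum $\pi$.

If some $r_i=1$, the other two are negatives of each other, and the angles $0,\Theta,\pi-\Theta$ will do. This includes the case in which some $r_i=-1$. If all $r_i\in[0,1)$, the densities are nonincreasing on $[0,\pi]$ and (W) applies.

By (3.2), at most one $r_i$ is negative. In the remaining case we may thus write $r_3=-\rho$, with $0<\rho<1$ and $r_1,r_2<1$. Then $m(r_1)+m(r_2)=m(\rho)$. Hence $r_1,r_2>\rho$, and the numbers $\lambda_i=m(r_i)/m(\rho)$ add up to one. By Lemma 4, we can construct $C\sim A_\rho$ and $A_i\sim A_{r_i}$, $i=1,2$, with $A_i\le C$ and $E(A_i\mid C)=\lambda_iC$.

Let $W$ be an independent uniform variable and condition on $C=c$. Then $WA_i$ has a nonincreasing density with mean $\lambda_ic/2$, and its support $[0,b_i]$ satisfies $\lambda_ic\le b_i\le c$. By (W), these two distributions and the uniform distribution on $[0,c]$ are mixable with sum $c$. There are therefore $\Theta_1,\Theta_2$ with these two conditional distributions such that $\Theta_1+\Theta_2$ is uniform on $[0,c]$. Such couplings form nonempty compact sets and can be selected measurably in $c$.

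Averaging over $C$ gives $\Theta_i\sim\mu_{r_i}$ and $\Theta_1+\Theta_2\sim\mu_\rho$. Hence $\Theta_3=\pi-\Theta_1-\Theta_2$ has distribution $\mu_{r_3}$. $\square$

## Appendix B: Proofs of Theorems 3 and 4

By (2.1), an angle with a smaller value of the pivot $T$ is exponentially less likely. We shall complete each unusual value of one angle by more usual values of the others. The following lemma then removes the tails exactly.

Let $p_1,\dots,p_N$ be positive probability densities on an interval $J$, and let $E_1,\dots,E_N$ be Borel subsets of $J$. For $x\in E_e$, let $P_{e,x}$ be a distribution on $J^N$, measurable in $x$, under which coordinate $e$ equals $x$. For $g=(g_1,\dots,g_N)$, put $\|g\|=\max_e\operatorname{ess\,sup}|g_e|/p_e$. Let $(Kg)_f$ be the density of the $f$th marginal of $\sum_{e\ne f}\int_{E_e}g_e(x)P_{e,x}\,dx$.

**Lemma 5.** *Suppose that $Kp$ exists and $\|Kp\|\le1/2$. Then $g=\sum_{k\ge0}(-K)^kp$ satisfies $0\le g\le p$, and the measure $\Lambda=\sum_e\int_{E_e}g_e(x)P_{e,x}\,dx$ has marginal densities $p_f-g_f1_{J\setminus E_f}$.*

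**Proof.** The operator $K$ is positive, so its norm is $\|Kp\|$. The map $g\mapsto p-Kg$ is then a contraction of $\{0\le g\le p\}$ into itself, and the series is its fixed point. The $f$th marginal density of $\Lambda$ is $g_f1_{E_f}+(Kg)_f=g_f1_{E_f}+p_f-g_f$. $\square$

We call the functions $g_f1_{J\setminus E_f}$ the *remainders*. They all have mass $1-\Lambda(J^N)$.

**Proof of Theorem 3.** Let $d\ge\max(n,4)$, and let $e,f$ denote pairs of indices. By Section 2.2, we need a random correlation matrix $G$ such that each entry $G_e$ has the distribution of $\cos\Theta$ with parameter $\rho_e$. Regard $D_e,\kappa_e,T_e$ as functions of $x=\cos\theta$. The required density is
$$q_e(x)=c_d(1-\rho_e^2)D_e(x)^{-3/2}T_e(x)^{(d-3)/2}.$$
All constants below depend only on $n$ and $\varepsilon$. Note that $|\rho_e|\le1-\varepsilon$. Put $\kappa_0=\varepsilon/n$ and $E_e=\{x:\kappa_e(x)>\kappa_0\}$.

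We define $P_{e,x}$ for $e=\{1,2\}$, the other pairs being alike. Let $0<\eta\le\varepsilon/(2n)$. Form a symmetric matrix $\tilde R$ by adding independent uniform variables on $[-\eta,\eta]$ to the entries $\rho_f$, $f\ne e$. Its eigenvalues are at least $\varepsilon/2$, so it is the Gram matrix of unit vectors $u_1,\dots,u_n$. With $\rho_e=\cos a$ and $x=\cos\theta$, put
$$u_1^*=\frac{u_1\sin\theta+u_2\sin(a-\theta)}{\sin a}.$$
This unit vector makes angle $\theta$ with $u_2$ and angle $\delta=|\theta-a|$ with $u_1$. Define $u_2^*$ symmetrically. Let $G$ be the average of the Gram matrices of $(u_1^*,u_2,u_3,\dots)$ and $(u_1,u_2^*,u_3,\dots)$, and let $P_{e,x}$ be its distribution. Then $G$ is a correlation matrix with $G_e=x$.

Let $f=\{1,j\}$ with $j\ge3$. Then $G_f=(\cos b+\cos b^*)/2$, where $\cos b=\tilde R_f$ and $|b-b^*|\le\delta$. With $\bar b=(b+b^*)/2$, we have
$$|G_f-\tilde R_f|\le\sin\bar b\,\sin(\delta/2),\qquad |G_f|\le|\cos\bar b|,\qquad |G_f|\le1-\varepsilon/4 .$$
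It follows from these bounds and (2.2) that
$$\kappa_f(G_f)\le\sin\frac\delta2+\frac{2\eta}{\sqrt\varepsilon}\le\Big\{\frac1{\sqrt{1+\kappa_0^2}}+\frac{2\eta}{\kappa_0\sqrt\varepsilon}\Big\}\kappa_e(x).$$
Fix $\eta$ so small that the factor in braces is less than one. Since $\kappa_e(x)>\kappa_0$, there is a constant $\beta<1$ with $T_e(x)\le\beta T_f(G_f)$. Moreover, $G_f$ is linear in $\tilde R_{1j}$ and $\tilde R_{2j}$, and the coefficient of $\tilde R_{1j}$ is at least $1/2$. So $G_f$ has a density bounded by $1/\eta$. Both conclusions also hold for $f=\{2,j\}$, and for $f$ disjoint from $e$, where $G_f=\tilde R_f$.

Consequently $\|Kq\|\le\text{const}\cdot\beta^{(d-3)/2}$, and Lemma 5 applies for large $d$. Add to $\Lambda$ the product of the normalized remainders, multiplied by their common mass. The sum is a distribution with marginals $q_e$. Under the added part, $|G_e-\rho_e|\le\kappa_0$ for every $e$, so $G$ is positive definite there. $\square$

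For Theorem 4 the remainders must be coupled with a constant sum, and we need two more lemmas.

**Lemma 6.** *There is $\varepsilon_0>0$ such that any probability densities $f_1,f_2,f_3$ on $[-1,1]$, with $\|f_i-1/2\|_\infty\le\varepsilon_0$ and with means adding up to zero, are mixable with sum zero.*

**Proof.** On the hexagon $\{x\in[-1,1]^3:\sum x_i=0\}$, let $P$ have density $\max_i|x_i|/2$ with respect to $dx_1dx_2$. This distribution is due to Gross and Wagner (1950). Its marginal density at $t$ is $\{t^2+(1-t^2)\}/2=1/2$.

Let $X\sim P$. On $L^2[-1,1]^3$, consider the operator
$$(Lh)_i(t)=E\{h_1(X_1)+h_2(X_2)+h_3(X_3)\mid X_i=t\},$$
which is familiar from additive regression (Breiman and Friedman (1985)). It is self-adjoint, and it is the identity plus an integral operator with bounded kernel. If $Lh=0$, then $E\{\sum h_i(X_i)\}^2=0$. Taking mixed derivatives in the sense of distributions shows that each $h_i$ is affine, and the slopes must then be equal.

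The vector $(2f_i-1)$ is therefore orthogonal to the null space of $L$. By the Fredholm alternative, $Lh=(2f_i-1)$ has a solution with $L^2$ norm $O(\varepsilon_0)$. Since the kernel is bounded, the equation shows that $\|h_i\|_\infty=O(\varepsilon_0)$ too. For small $\varepsilon_0$, the measure $\{1+\sum h_i(x_i)\}P$ is nonnegative, and its marginal densities are the $f_i$. $\square$

**Lemma 7.** *Let $a_1,a_2,a_3>0$ add up to $\pi$, let $T_i=T_{\cos a_i}$ and let $\delta>0$. There are $\beta<1$ and a finite partition of $\{\theta\in(0,\pi):|\theta-a_1|\ge\delta\}$ into intervals with the following property. On each interval there are nonconstant affine functions $\theta_2,\theta_3$ of $\theta$, with values in $(0,\pi)$, such that*
$$\theta+\theta_2+\theta_3=\pi\qquad\text{and}\qquad T_1(\theta)\le\beta\,T_j(\theta_j),\quad j=2,3.$$

**Proof.** By compactness, it is enough to find such functions near each point of $[0,\pi]\setminus\{a_1\}$. Near $0$, take $\theta_j=(\pi-\theta)/2$, since $T_1(\theta)\to0$. Near $\pi$, divide $\pi-\theta$ between $\theta_2$ and $\theta_3$ in proportion to $1-\cos a_2$ and $1-\cos a_3$. Then
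$$\frac{T_1(\theta)}{T_j(\theta_j)}\to\Big(\frac{2-\cos a_2-\cos a_3}{1+\cos a_1}\Big)^2<1,$$
because $\sum\cos a_i=1+4\prod\sin(a_i/2)>1$.

At any other point $\theta$, it suffices to find one pair $(\theta_2,\theta_3)$ with the correct sum and with $T_j(\theta_j)>T_1(\theta)$. We can then continue both coordinates with slope $-1/2$. Write $T_1(\theta)=z^2$, where $z=\cos\psi$ and $0<\psi<\pi/2$, and put $c(a)=\arccos(z\cos a)$. The inequality $T_i(y)>z^2$ is equivalent to $\cos(y+\psi)<z\cos a_i<\cos(y-\psi)$, that is, to $|y-c(a_i)|<\psi$. In particular, $\theta=c(a_1)\pm\psi$. We claim that
$$\pi\le c(a_1)+c(a_2)+c(a_3)<\pi+\psi. \tag{B.1}$$
Given this, take $\theta_j=c(a_j)+u$, with $u$ chosen to give the correct sum. Then $|u|<\psi$, as required.

To prove (B.1), note that the numbers $-\cos a_i$ are the off-diagonal entries of a Gram matrix of unit vectors. Averaging with the identity shows that the numbers $-z\cos a_i$ are too. Hence $\sum\{\pi-c(a_i)\}\le2\pi$, which is the lower bound.

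For the upper bound, relabel so that $a_1\le a_2\le a_3$. The derivative $c'(a)=z\sin a/(1-z^2+z^2\sin^2a)^{1/2}$ is strictly increasing in $\sin a$, and $\sin y<\sin(y+a_2)$ for $0<y<a_1$. Thus $c(a_1)-c(0)<c(a_1+a_2)-c(a_2)$. It remains to use $c(0)=\psi$ and $c(a_1+a_2)=\pi-c(a_3)$. $\square$

**Lemma 8.** *Along a sequence $d\to\infty$, let $r_i=r_i(d)$ satisfy (3.2) and converge to $\cos a_i$, where $0<a_i<\pi$. Then $\mu_{d,r_1},\mu_{d,r_2},\mu_{d,r_3}$ are mixable with sum $\pi$ for all large $d$ in the sequence.*

**Proof.** Write $p_i,m_i,\kappa_i,T_i$ for the quantities with parameter $r_i$, and put $\alpha_i=\arccos r_i$. Since $m_i\to a_i$, we have $\sum a_i=\pi$.

In (2.1), $c_d\sim(d/2\pi)^{1/2}$, $D_{r_i}(\alpha_i)=1-r_i^2$ and $\kappa_i(\alpha_i+u)=|u|\{1+O(u)\}$. The density of $\sqrt d(\Theta_i-\alpha_i)$ therefore converges locally uniformly to the standard normal density $\phi$. By (2.2), it has a Gaussian upper bound independent of $d$. Hence $m_i-\alpha_i=o(d^{-1/2})$, and the same local convergence holds for $\sqrt d(\Theta_i-m_i)$. Also, for a constant $M$,
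$$p_i(\theta)/p_j(\theta')\le M\{T_i(\theta)/T_j(\theta')\}^{(d-2)/2}. \tag{B.2}$$

*Removal of the tails.* We apply Lemma 5 with $E_i=\{\theta:|\theta-m_i|>B/\sqrt d\}$, where $B\ge1$ is chosen below. Each $P_{i,\theta}$ will be a point mass on the plane $\sum\theta_i=\pi$. Write $\theta=m_i+u$.

For $B/\sqrt d<|u|\le\delta$, set the other two angles equal to $m_j-u/2$. Fix $\delta$ so small that, for large $d$,
$$\frac{T_i(m_i+u)}{T_j(m_j-u/2)}\le\frac{1+(0.6u)^2}{1+(0.9u)^2}\le e^{-u^2/3}$$
whenever $d^{-1/2}<|u|\le\delta$. By (B.2), the corresponding part $K_0$ of $K$ has norm at most $4Me^{-B^2/12}$. This is at most $1/4$ if $B$ is large.

For $|u|>\delta$, use the affine functions of Lemma 7, with $\delta/2$ in place of $\delta$ and the indices permuted. Since $T_{r_i}/T_{\cos a_i}\to1$ uniformly, (B.2) shows that the corresponding part $K_1$ of $K$ has norm tending to zero. So Lemma 5 applies for large $d$.

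*Coupling of the remainders.* Pass to the coordinates $y_i=\sqrt d(\theta_i-m_i)$. The remainders $g_i$ are then functions on $[-B,B]$ with equal masses. Their first moments add up to zero, because each $p_i$ is now centred and $\Lambda$ is carried by $\sum y_i=0$. In these coordinates,
$$(K_0g)_j(y)=2\sum_{i\ne j}g_i(-2y)\quad\text{for }B/2<|y|\le\delta\sqrt d/2,$$
and $(K_0g)_j(y)=0$ otherwise. The series in Lemma 5 is dominated geometrically, so we may take limits term by term. Each $g_i$ converges in $L^\infty[-B,B]$ to
$$h(y)=\phi(y)+1_{\{|y|>B/2\}}\sum_{k\ge1}(-4)^k\phi(2^ky).$$

Fix $B$ so large that, in addition, $\sum_{k\ge1}16^k\phi(2^ky)<\phi(y)$ for $y\ge B/2$. Then $h$ is even and positive, and it is decreasing on $[0,B]$, with a downward jump at $B/2$. Write
$$g_i=\{h-h(B)\}+\{h(B)+g_i-h\}.$$
The first term is the same mixture of centred uniform densities for each $i$. These terms can be coupled with sum zero by mixing dilations of the hexagonal distribution; compare Rüschendorf and Uckelmann (2002). The second terms have equal masses, their first moments add up to zero, and they converge uniformly to a positive constant. After rescaling, Lemma 6 couples them with sum zero for large $d$. Adding these two couplings to $\Lambda$ completes the proof. $\square$

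**Proof of Theorem 4.** Necessity is Theorem 1. If sufficiency failed, there would be a sequence $d\to\infty$ of triples, bounded by $1-\varepsilon$, which satisfy (3.1) and are not $d$-attainable. We may assume that the matrices converge to some $R$. Three numbers $\arccos\rho_{ij}$ satisfy the inequalities in (3.1) exactly when $(\rho_{ij})$ is positive semidefinite. Since $m_d\to\arccos$ uniformly, $R$ is positive semidefinite. By Theorem 3, it is singular.

Multiplying the entries $\rho_{12},\rho_{13}$ of $R$ by $t$ therefore gives the determinant $(1-\rho_{23}^2)(1-t^2)$. In particular, $(\rho_{12},\rho_{13})\ne(0,0)$, so the factors $t=t(d)\ge1$ of Lemma 2(ii) are defined and bounded for large $d$. Any limit point of these factors gives a positive semidefinite matrix, and so $t(d)\to1$.

The extremal triples of Lemma 2(ii) thus converge to $R$, whose off-diagonal entries lie in $(-1,1)$. Along a subsequence, the same sign reversal brings them all to the form (3.2). By Lemmas 8 and 2(i), they are eventually attainable. By Lemma 2(ii), so are the original triples, which is a contradiction. $\square$
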